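\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The cost of limited memory in\\ preconditioned stochastic gradient sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian approximated stochastic gradient samplers try to overcome ill-conditioning with neither exact gradients nor a stored Hessian. We determine how far this is possible for a centered Gaussian target in dimension $d$ with condition number $\kappa$. The gradients are unbiased, and the curvature they report along the query direction has bounded relative variance. We construct a sampler with $O(d\log^2\kappa)$ bits of memory that reaches any fixed accuracy with $\exp(O(\sqrt{\log d\,\log\kappa}))$ stochastic gradients, for $d\le\kappa\le e^d$. This is at most $\kappa^{\gamma}d^{O(1/\gamma)}$ for every $\gamma>0$. Its preconditioner is never stored: it is rebuilt, digit for digit, from fresh noisy gradients whenever it is used. Conversely, fix $0<\delta\le1/2$, and let $d$ be large and $d^{1000/\delta}\le\kappa\le\exp(d^{\delta/8})$. Every sampler with $d^{2-\delta}$ bits then needs $\exp(\Omega(\sqrt{\delta\log d\,\log\kappa}))$ gradients for some admissible oracle, even one with relative error $1/d$. With either exact gradients or a stored matrix, the cost is polynomial in $d$ and $\log\kappa$. The upper bound extends to strongly log-concave targets whose Hessians are comparable to a fixed matrix. It also applies to streaming noiseless linear regression with bounded kurtosis, where nearly linear memory suffices for a subpolynomial dependence on the condition number.
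\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{sgld} explores a posterior using only small batches of data. When the posterior is strongly anisotropic, its narrowest direction limits the step size and its widest direction sets the running time. The usual guarantees are therefore polynomial in the condition number $\kappa$.

A linear preconditioner can remove this dependence. Hird, Maire and Negrea \cite{hmn} bound the cost of learning one from samples. Hofgard and Lindsey \cite{hl} learn one at a cost logarithmic in $\kappa$, for targets that are well conditioned in unknown coordinates. Both use exact gradients and store a $d\times d$ matrix. To avoid these two expenses, \c{S}im\c{s}ekli et al.\ \cite{hamcmc} and Wang, Deng and Lin \cite{wdl} build the preconditioner from a few stochastic gradient differences by limited memory BFGS (L-BFGS). In \cite{wdl} the resulting approximations are further averaged over time. These analyses control the bias of the sampler, but they do not show that the conditioning improves. This leaves the question behind such methods: can a sampler with noisy gradients and limited memory escape the condition number?

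Related questions have been studied in optimization. Sharan, Sidford and Valiant \cite{ssv} proved a memory--sample tradeoff for linear regression, and conjectured that subquadratic memory forces a polynomial dependence on $\kappa$. Superlinear lower bounds under limited memory are known for nonsmooth convex functions \cite{mssv,cp}. Blanchard \cite{blanchard} proved much larger ones for feasibility problems with an adversarial separation oracle. On the algorithmic side, Kelner et al.\ \cite{bsls} obtain a polylogarithmic dependence on $\kappa$ when the spectrum has a bounded number of clusters. An integer linear system whose entries can be reread exactly is solvable in polynomial time and nearly linear space \cite{lny}. For Gaussian sampling without a memory constraint, see the lower bounds in \cite{cdllN}.

In this paper we answer the question for Gaussian targets, under Assumption \ref{as:curv} below, which bounds the relative variance of stochastic curvatures. Fix the noise level and $0<\delta\le1/2$, and let $d$ be large and $d^{1000/\delta}\le\kappa\le\exp(d^{\delta/8})$. For every memory size between $Cd\log^2\kappa$ and $d^{2-\delta}$ bits, the worst-case number of stochastic gradients needed for one sample of fixed accuracy is
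\begin{equation}\label{eq:main}
\exp\Big(\Theta_\delta\big(\sqrt{\log d\,\log\kappa}\,\big)\Big).
\end{equation}
This has three consequences. (1) Limited memory can beat every power of $\kappa$, at a price polynomial in $d$. The same holds for the regression problem of \cite{ssv}, so the conjectured polynomial dependence fails once $\kappa$ is superpolynomial in $d$. (2) No such sampler has cost polynomial in $d$ and $\log\kappa$, however its Hessian approximation is updated or averaged. (3) The obstruction comes from the two restrictions together. If either one is lifted, the cost is polynomial in $d$ and $\log\kappa$.

The upper bound applies to ordinary minibatches of rows with bounded kurtosis. The lower bound uses one particular unbiased oracle with small Gaussian errors, and it does not cover algorithms that see the raw data. The constants in the exponents are large, so \eqref{eq:main} describes what is possible and is not a practical recommendation.

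Section \ref{sec:prelim} defines the oracle and the memory model. Section \ref{sec:method} constructs the preconditioner, and Section \ref{sec:analysis} analyzes it together with the resulting samplers. The lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:example} treats linear regression, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

Throughout, $d,\kappa\ge2$, and $C$ denotes an absolute constant that may change from line to line. We write $|x|_A^2=x^TAx$, and $\|\cdot\|$ is the operator norm.

\subsection{Stochastic gradients and curvature}

Let $A$ be an unknown symmetric matrix with $\kappa^{-1}I\preceq A\preceq I$. The potential of $\N(0,A^{-1})$ has gradient $Ax$. A \emph{stochastic gradient oracle} for $A$ answers a query $x$ with a random vector $g(x)$ satisfying $\E g(x)=Ax$. It uses fresh randomness at each call.

\begin{assumption}\label{as:curv}
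For every $x$, $\ \Var\big(x^Tg(x)\big)\le\sigma^2|x|_A^4$.
\end{assumption}

The scalar $x^Tg(x)$ is the curvature $s^Ty$ of a quasi-Newton pair with step $s=x$. For example, consider least squares with rows $a$ satisfying
\begin{equation}\label{eq:kurt}
\E\,aa^T=A,\qquad \E(a^Tx)^4\le K_4|x|_A^4\quad\text{for all }x.
\end{equation}
Take the difference of the gradients at $\beta+x$ and at $\beta$, computed on one minibatch. This is an oracle for $A$, and $\sigma^2$ is $K_4$ divided by the batch size.

Our algorithms need only Assumption \ref{as:curv} for this oracle. The lower bound holds even if the oracle also satisfies the following condition, known as strong growth.

\begin{assumption}\label{as:growth}
For every $x$, $\ \E|g(x)-Ax|^2\le\sigma^2|Ax|^2$.
\end{assumption}

\subsection{Samplers with limited memory}

A sampler with $S$ bits and $T$ calls has a state in $\{0,1\}^S$, initially fixed. At time $t\le T$ it chooses a query $x_t\in\R^d$ as a function of its state. It then computes the next state from the current state and $g(x_t)$. The output is a function of the final state. All these functions may depend on $t$ and on a random seed independent of $A$, and they are otherwise arbitrary measurable maps. An L-BFGS sampler that keeps $M$ pairs with $w$-bit coordinates has $S=O(Mdw)$.

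Our algorithms do not use this freedom. Their memory bounds count all working space and all random bits that are read twice. Apart from forming $x^Tg(x)$ and drawing and adding Gaussian variables, they compute with dyadic rationals.

\section{Main Method}\label{sec:method}

Averaging $h^{-2}$ replies reveals $A$ only to precision about $h$, which improves the conditioning by a factor of about $1/(dh)$. Several rounds of preconditioning are therefore needed, and we cannot store the result of even one. We instead round each estimate so that it comes out \emph{identical} every time it is recomputed. The rounded matrix can then be treated as a read-only input. Randomly shifted rounding was used in this way by Saks and Zhou \cite{sz}, and later in replicable learning \cite{ilps}.

\subsection{Inverse Cholesky factors in linear memory}

The first lemma is a standard use of modular arithmetic. Faster methods of the same kind are given in \cite{lny}.

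\begin{lemma}\label{lem:det}
Let $h=2^{-b}\le1/d$. Let $M$ be symmetric with entries in $h\mathbb Z$ and $dhI\preceq M\preceq2I$. Let $F^*$ be the upper triangular matrix with positive diagonal such that $F^{*T}MF^*=I$. Each entry of $F^*$ can be computed deterministically to within $h/(8d)$, as a dyadic number of $O(b)$ bits. The computation reads $O(d^5b)$ entries of $M$ and uses $O(db)$ bits of memory.
\end{lemma}

\begin{proof}
Let $M_{[k]}$ be the leading $k\times k$ block, with $\det M_{[0]}=1$. Column $k$ of $F^*$ is $M_{[k]}^{-1}e_k$, normalized in the $M$-norm. By Cramer's rule, each of its entries is a cofactor of $M_{[k]}$ divided by $(\det M_{[k]}\det M_{[k-1]})^{1/2}$. Also $\|F^*\|\le h^{-1/2}$. It thus suffices to compute $\det N$ exactly for a square submatrix $N$ of the integer matrix $M/h$.

Hadamard's inequality gives $|\det N|\le2^{3db}$. Let $p>d$ be prime. We compute $\tr N^k\bmod p$ for all $k\le d$ by multiplying each basis vector by $N$ repeatedly. This takes at most $d^4$ reads and $O(d\log p)$ bits. Newton's identities then give $\det N\bmod p$. Run through the primes above $d$, combining the residues by the Chinese remainder theorem, until their product exceeds $2^{3db+1}$. This needs $O(db)$ primes of $O(b)$ bits each, and the combined residue has $O(db)$ bits.
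\end{proof}

\subsection{A preconditioner that is recomputed instead of stored}

Fix $\varepsilon\in(0,1/2]$ and integers $\ell,K\ge1$. Let $h=2^{-b}$ be the largest power of two such that
\begin{equation}\label{eq:h}
21dh\le\varepsilon\kappa^{-1/\ell}.
\end{equation}
Draw shifts $\theta_1,\dots,\theta_{\ell+1}$ independently and uniformly from $\{0,1/K,\dots,(K-1)/K\}$, and store them. Set $B_0=I$ and $A_j=B_j^TAB_j$. For $j=1,\dots,\ell+1$ define
\begin{equation}\label{eq:M}
(M_j)_{ik}=h\left\lfloor\frac{(A_{j-1})_{ik}}{h}+\theta_j\right\rfloor+2dh\,\mathbf 1_{i=k},
\qquad B_j=B_{j-1}F_j,
\end{equation}
where $F_j$ is the approximate factor that Lemma \ref{lem:det} computes from $M_j$. The preconditioner is $B=B_{\ell+1}$. It depends on $A$ and the shifts, but not on the oracle noise. Algorithm \ref{alg:apply} evaluates $Bv$. The product $B^Tv$ is obtained by applying the transposed factors in the opposite order.

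\begin{algorithm}[!htb]
\caption{Multiplication by the implicit preconditioner}\label{alg:apply}
\begin{algorithmic}[1]
\Function{Apply}{$j,v$}\Comment{returns $B_jv$}
\For{$m=j,j-1,\dots,1$}
\State $v\gets F_mv$, generating $F_m$ one entry at a time by Lemma \ref{lem:det}
\State \hspace{1.5em}(each read of $(M_m)_{ik}$ is a call to \Call{Entry}{$m,i,k$})
\EndFor
\State\Return $v$
\EndFunction
\Function{Entry}{$j,i,k$}\Comment{returns $(M_j)_{ik}$}
\State $x_\pm\gets$ \Call{Apply}{$j-1,\,e_i\pm e_k$}
\State $q_\pm\gets$ the average of $n$ fresh values of $x_\pm^Tg(x_\pm)$
\State\Return $h\lfloor(q_+-q_-)/(4h)+\theta_j\rfloor+2dh\,\mathbf 1_{i=k}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:contract}
For every choice of shifts, the construction is well defined, $A_j\preceq I$ for all $j$, and
\[
(1-\varepsilon)I\preceq B^TAB\preceq I.
\]
\end{lemma}

\begin{proof}
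Let $\mu_j$ be the smallest eigenvalue of $A_j$, and suppose $0\prec A_{j-1}\preceq I$. The rounding in \eqref{eq:M} changes each entry by at most $h$, so
\begin{equation}\label{eq:sandwich}
A_{j-1}+dhI\preceq M_j\preceq A_{j-1}+3dhI.
\end{equation}
Hence Lemma \ref{lem:det} applies. Let $F^*$ be the exact factor of $M_j$. Comparing Rayleigh quotients in \eqref{eq:sandwich}, the eigenvalues of $F^{*T}A_{j-1}F^*$ lie between $\mu_{j-1}/(\mu_{j-1}+3dh)$ and $1/(1+dh)$.

We have $\|F_j-F^*\|\le h/8$ and $\|(F^*)^{-1}\|\le2$. Thus $F_j=F^*(I+E)$ with $\|E\|\le h/4$. It follows that $\|A_j\|\le(1+h/4)^2/(1+dh)\le1$ and
\[
\frac1{\mu_j}\le(1+h)\Big(1+\frac{3dh}{\mu_{j-1}}\Big)\le1+\frac{\gamma}{\mu_{j-1}},\qquad\gamma=7dh.
\]
By \eqref{eq:h}, $\gamma\le\varepsilon/3$ and $\gamma^\ell\kappa\le1$. Therefore $1/\mu_{\ell+1}\le1+2\gamma+\gamma^{\ell+1}\kappa\le1+\varepsilon$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

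We first show that Algorithm \ref{alg:apply} reproduces $B$ exactly, and then use it for sampling. Put
\[
D=d\log(2\kappa/\varepsilon),\qquad\Phi=\exp\sqrt{\log D\,\log\kappa}.
\]
For every $\gamma>0$ we have $\Phi\le\kappa^\gamma D^{1/(4\gamma)}$.

\subsection{Reproducibility and cost of the preconditioning matrix}

Call the shifts \emph{good} if every number $(A_{j-1})_{ik}/h+\theta_j$ is at distance at least $1/(2K)$ from $\mathbb Z$.

\begin{lemma}\label{lem:shift}
The shifts are good with probability at least $1-(\ell+1)d^2/K$.
\end{lemma}

\begin{proof}
The matrix $A_{j-1}$ is independent of $\theta_j$. Each of its entries rules out at most one of the $K$ values of $\theta_j$.
\end{proof}

\begin{theorem}\label{thm:precond}
Let Assumption \ref{as:curv} hold, and let $1\le\ell\le1+\sqrt{\log\kappa}$, $N\ge1$ and $p\in(0,1/2]$. For suitable $K$ and $n$, Algorithm \ref{alg:apply} computes $N$ adaptively chosen products $Bv$ or $B^Tv$, all of them exactly with probability at least $1-p$. The number of oracle calls is at most
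\begin{equation}\label{eq:calls}
D^{C\ell}\,\big(1+\sigma^2\kappa^{2/\ell}\big)\Big(\frac{N}{\varepsilon p}\Big)^C .
\end{equation}
For inputs with $w$-bit dyadic coordinates, the memory is $O(d(\Lambda^2+w))$ bits, where $\Lambda=\log\frac{d\kappa N(2+\sigma)}{\varepsilon p}$. For $\ell=\lceil\sqrt{\log\kappa/\log D}\,\rceil$, the number of calls is at most $\big(\Phi D N(1+\sigma)/(\varepsilon p)\big)^C$.
\end{theorem}

\begin{proof}
\emph{Number of reads.} Let $Q_j$ bound the number of calls to \textsc{Entry}, nested ones included, in one multiplication by $B_j$ or $B_j^T$. By Lemma \ref{lem:det},
\[
Q_j\le Q_{j-1}+Cd^7b\,(1+2Q_{j-1}),\qquad Q_0=0.
\]
Since $b\le CD$, we obtain $Q:=Q_{\ell+1}\le D^{C\ell}$.

\emph{Correctness.} Take
\[
K=\lceil2(\ell+1)d^2/p\rceil,\qquad n=1+\lceil C\sigma^2K^2NQ/(ph^2)\rceil.
\]
By Lemma \ref{lem:shift}, the shifts are good except with probability $p/2$. Fix good shifts. Each sampled value is rounded to within $h/(4K)$ before it is added to its average. We abort if a value exceeds $4+4\sigma\sqrt{8NQn/p}$ in modulus. Say that an average fails if it differs from $|x_\pm|_A^2$ by more than $h/(2K)$.

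Suppose that all earlier calls to \textsc{Entry} returned the correct value. Then $x_\pm=B_{j-1}(e_i\pm e_k)$, so
\[
|x_\pm|_A^2\le4,\qquad |x_+|_A^2-|x_-|_A^2=4(A_{j-1})_{ik}.
\]
If neither average fails, the argument of the floor differs from the one in \eqref{eq:M} by at most $1/(4K)$. The shifts are good, so this call is also correct.

Given the past, each sampled value has variance at most $16\sigma^2$. By Chebyshev's inequality, each of the at most $2NQ$ averages is the first to fail with probability at most $256\sigma^2K^2/(nh^2)\le p/(8NQ)$. Likewise, an abort precedes the first failure with probability at most $p/4$. The total error probability is at most $p$. There are at most $2NQn$ oracle calls, and $1/h\le42d\kappa^{1/\ell}/\varepsilon$. This gives \eqref{eq:calls}.

\emph{Memory.} Multiplication by one factor lengthens each coordinate by $O(b)$ bits, so all products can be computed exactly. The outermost vector takes $O(d(w+\ell b))$ bits. The stack has depth $O(\ell)$. Each frame holds $O(d)$ further numbers of $O(\ell b)$ bits, the working space of Lemma \ref{lem:det}, and $O(1)$ counters and sums of $O(\Lambda+\ell\log D)$ bits. Since $b\le C\ell^{-1}\log\kappa+C\log(d/\varepsilon)$ and $\ell^2\le C\log\kappa$, the total is $O(d(\Lambda^2+w))$.

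For the stated choice of $\ell$, we have $D^\ell\le D\Phi$ and $\kappa^{1/\ell}\le\Phi$.
\end{proof}

Two comparisons follow. With exact gradients, take $\sigma=0$ and $\ell=1$. Then \eqref{eq:calls} is polynomial in $d$ and $\log\kappa$, and the memory is still nearly linear. With $O(d^2\Lambda^2)$ bits, take $\ell=\lceil\log\kappa\rceil$, estimate each $M_j$ once, and store $B_j$. The proof of Lemma \ref{lem:contract} needs only \eqref{eq:sandwich}, so the cost is again polynomial in $d$ and $\log\kappa$, now with noisy gradients.

\subsection{Convergence of the samples}

\begin{theorem}\label{thm:gauss}
Under Assumption \ref{as:curv}, one can sample within total variation distance $\varepsilon$ of $\N(0,A^{-1})$ using
\[
\big(\Phi D(1+\sigma)/\varepsilon\big)^C\ \text{ calls}
\qquad\text{and}\qquad
O\Big(d\log^2\frac{d\kappa(2+\sigma)}{\varepsilon}\Big)\ \text{ bits}.
\]
\end{theorem}

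\begin{proof}
Apply Theorem \ref{thm:precond} with accuracy $\varepsilon_0=\varepsilon/(C\sqrt d)$, $N=1$ and $p=\varepsilon/4$. Let $Z,Z'$ be independent standard Gaussian vectors, and let $\tilde Z$ be $Z$ rounded to $O(\Lambda)$ bits per coordinate. Output $B\tilde Z+\sqrt{\varepsilon_0}Z'$.

Given the shifts, $BZ+\sqrt{\varepsilon_0}Z'$ is Gaussian with covariance $\Gamma=BB^T+\varepsilon_0I$. By Lemma \ref{lem:contract}, $\|A^{1/2}\Gamma A^{1/2}-I\|\le\varepsilon_0$. By Pinsker's inequality its law is within $\varepsilon/4$ of the target.

Since $\|B\|\le\sqrt\kappa$, we can ensure $|B(Z-\tilde Z)|\le\varepsilon\sqrt{\varepsilon_0}/4$ except with probability $\varepsilon/4$. Because of the term $\sqrt{\varepsilon_0}Z'$, a shift of this size changes the law by at most $\varepsilon/4$.
\end{proof}

For fixed $\sigma,\varepsilon$ and $d\le\kappa\le e^d$, this is the upper bound in \eqref{eq:main}. Since $B$ is a constant matrix, it can also be used inside SGLD with no correction to the drift.

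\begin{assumption}\label{as:V}
The target is $\pi\propto e^{-V}$, where $V\in C^2$ and $\alpha A\preceq\nabla^2V\preceq\alpha^{-1}A$. Its minimizer satisfies $|\beta_*|_A\le\varrho$. An unbiased stochastic gradient $\hat\nabla V$ is available, with
\[
\E\,|\hat\nabla V(\beta)-\nabla V(\beta)|_{A^{-1}}^2\le\varsigma^2\big(1+|\beta-\beta_*|_A^2\big).
\]
\end{assumption}

For instance, $A$ may be the Hessian at one point, and its oracle a minibatch Hessian--vector product there. Starting from $w_0=0$, we run
\begin{equation}\label{eq:sgld}
w_{k+1}=w_k-\eta B^T\hat\nabla V(Bw_k)+\sqrt{2\eta}\,Z_k,\qquad\beta_k=Bw_k,
\end{equation}
where $B$ has accuracy $1/2$ and the $Z_k$ are independent standard Gaussian vectors.

\begin{theorem}\label{thm:sgld}
Let Assumptions \ref{as:curv} and \ref{as:V} hold. There are a step size $\eta$ and a number of steps
\[
N\le\Big(\frac{d(1+\varsigma)}{\alpha\varepsilon}\Big)^C\log(2+\varrho)
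\]
such that the computed $\beta_N$ can be coupled with $\beta\sim\pi$ so that $\Prob(|\beta_N-\beta|_A>\varepsilon)\le\varepsilon$. The method makes $N$ calls to $\hat\nabla V$ and at most $(\Phi DN(1+\sigma)/\varepsilon)^C$ calls to $g$. It uses $O(d\log^2P)$ bits, where $P=d\kappa(2+\sigma+\varsigma+\varrho)/(\alpha\varepsilon)$.
\end{theorem}

\begin{proof}
We use the usual synchronous coupling, as in \cite{dk}. First assume that all products with $B$ are exact. The function $f(w)=V(Bw)$ is $m$-strongly convex and $L$-smooth, with $m=\alpha/2$ and $L=1/\alpha$. Let $w_*$ be its minimizer. Since $BB^T\preceq A^{-1}$ and $B^TAB\preceq I$, the gradient noise $\xi_k$ in \eqref{eq:sgld} has conditional second moment at most $\varsigma^2(1+|w_k-w_*|^2)$. We keep enough digits that rounding changes each step by at most $\eta^2$.

Let $u_t$ be the stationary Langevin diffusion for $f$, driven by the Brownian motion that generates the $Z_k$. Integration by parts gives $\E|u_t-w_*|^2\le d/m$ and $\E|\nabla f(u_t)|^2\le Ld$. For $\eta\le1/L$, it follows that $\E|u_{t+s}-u_t|^2\le6\eta d$ when $s\le\eta$. Thus $\Delta_k=w_k-u_{k\eta}$ satisfies
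\[
\Delta_{k+1}=\big[\Delta_k-\eta\big(\nabla f(w_k)-\nabla f(u_{k\eta})\big)\big]-\eta\xi_k+r_k,
\qquad\E|r_k|^2\le CL^2\eta^3d.
\]
The bracket has norm at most $(1-m\eta)|\Delta_k|$, and $\xi_k$ is conditionally centered. Young's inequality gives
\[
\E|\Delta_{k+1}|^2\le(1-m\eta)\E|\Delta_k|^2+2\eta^2\varsigma^2\Big(1+2\E|\Delta_k|^2+\frac{2d}m\Big)+\frac{CL^2\eta^2d}{m}.
\]
If also $8\eta\varsigma^2\le m$, then
\[
\E|\Delta_N|^2\le e^{-m\eta N/2}\Big(4\varrho^2+\frac{2d}m\Big)+\frac{C\eta(\varsigma^2+L^2)d}{m^2}.
\]
This is at most $\varepsilon^3/2$ for a suitable $\eta$ and an $N$ of the stated size. Put $\beta=Bu_{N\eta}\sim\pi$. Then $|\beta_N-\beta|_A\le|\Delta_N|\le\varepsilon$ except with probability $\varepsilon/2$.

The iterates and gradients have second moments at most $P^C$. So $O(\log P)$ bits per coordinate avoid overflow, except with probability $\varepsilon/4$. Finally, apply Theorem \ref{thm:precond} to the $2N+1$ products, with $p=\varepsilon/4$.
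\end{proof}

\section{A matching lower bound}\label{sec:lower}

Fix $0<\delta\le1/2$. In this section $d$ is sufficiently large in terms of $\delta$, and
\begin{equation}\label{eq:range}
d^{1000/\delta}\le\kappa\le\exp(d^{\delta/8}),\qquad
T=\Big\lfloor\exp\Big(\tfrac1{25}\sqrt{\delta\log d\,\log\kappa}\Big)\Big\rfloor .
\end{equation}
Note that $T\ge d$. We consider a sampler with $S\le d^{2-\delta}$ bits and $T$ calls, and assume without loss of generality that its queries are nonzero.

The hard matrix is a sum of independent layers whose scales differ by a large power of $T$. The noise hides a layer unless the query nearly lies in the kernel of the layer above. Such queries are expensive to produce, and the memory can hold only a few of them. The use of nearly null vectors to exhaust the memory comes from \cite{mssv}, and the recursion over nested time intervals follows the idea of \cite{blanchard}. Here both must be made to work for a single quadratic with an unbiased oracle.

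\subsection{The hard distribution}

Set
\[
R=T^{50},\qquad\lambda_j=R^{-j},\qquad\ell=\Big\lfloor\frac{\log\kappa}{\log R}\Big\rfloor-1,\qquad
n=\Big\lfloor\frac d{4\ell}\Big\rfloor,\qquad q=\Big\lfloor\frac n4\Big\rfloor,\qquad r=\lceil d^{1-\delta/2}\rceil.
\]
From \eqref{eq:range},
\begin{equation}\label{eq:sizes}
\frac14\sqrt{\frac{\log\kappa}{\delta\log d}}\le\ell\le d^{\delta/8},\qquad
q\ge\frac{d^{1-\delta/8}}{20}\ge r,\qquad S\le r^2.
\end{equation}
For $j\le\ell$, let $G_j\in\R^{n\times d}$ and $H_j\in\R^{n\times n}$ be independent matrices with independent standard Gaussian entries. Put
\[
\Sigma_j=H_j^TH_j,\qquad W_j=d^{-3}G_j^T\Sigma_jG_j,\qquad A=\sum_{j=1}^\ell\lambda_jW_j+\lambda_{\ell+1}I .
\]
Let $\mathcal G$ be the event that $d^{-4}I\preceq\Sigma_j\preceq9nI$ for all $j$, and that the $n\ell\times d$ matrix obtained by stacking the $G_j$ has singular values in $[\sqrt d/4,2\sqrt d]$.

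The singular values of a standard Gaussian $k\times m$ matrix with $k\le m$ lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ \cite{ds}. In the square case, the smallest one is below $t/\sqrt m$ with probability at most $Ct$ \cite{edelman}. Hence $\Prob(\mathcal G)=1-o(1)$ as $d\to\infty$. On $\mathcal G$ we have $\|W_j\|\le1$ and $\kappa^{-1}I\preceq A\preceq I$.

On a query $x$, the oracle draws independent $Z\sim\N(0,I)$ and $Z_0\sim\N(0,1)$, and forms
\begin{equation}\label{eq:oracle}
Y=Ax+\frac{|Ax|}{2T\sqrt d}Z,\qquad U=|x|_A^2\Big(1+\frac{Z_0}{2T}\Big),\qquad
g(x)=Y+\frac{U-x^TY}{|x|^2}\,x.
\end{equation}
It is unbiased, and $x^Tg(x)=U$. Since $|x|_A^2\le|x||Ax|$, Assumptions \ref{as:curv} and \ref{as:growth} hold with $\sigma=1/T$.

Define the \emph{resolution} of $x$ at layer $j$ by
\[
\rho_j(x)=\min\big\{|Ax|/\lambda_j,\ |x|_A/\sqrt{\lambda_j}\big\}.
\]

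\begin{lemma}\label{lem:res}
On $\mathcal G$, for all $x$ and all $j\le\ell$,
\[
|G_jx|\le d^7\rho_j(x),\qquad\rho_{j+1}(x)\ge\sqrt R\,\rho_j(x),\qquad|x|\le\kappa\rho_j(x).
\]
\end{lemma}

\begin{proof}
We have $|x|_A^2\ge\lambda_jx^TW_jx\ge\lambda_jd^{-7}|G_jx|^2$. The matrix $A-\lambda_{\ell+1}I$ is positive semidefinite and commutes with $A$, so
\[
|Ax|\ge d^{-3}\Big|\sum_iG_i^T(\lambda_i\Sigma_iG_ix)\Big|\ge\frac{\sqrt d}{4d^3}\,\lambda_j|\Sigma_jG_jx|\ge d^{-7}\lambda_j|G_jx|.
\]
This proves the first claim. The second follows from the definition, and the third from $A\succeq\kappa^{-1}I$ and $\lambda_j\le1$.
\end{proof}

\subsection{Nearly null vectors of one layer}

Call a sequence $v_1,\dots,v_k$ \emph{$\zeta$-null} for $G$ if, for every $i$,
\[
|Gv_i|<\zeta\dist\big(v_i,\spn(v_1,\dots,v_{i-1})\big).
\]
The next proof uses the behavior of Wishart matrices under adaptive queries \cite{bhsw}, and compares two different ranks as in \cite{swyz}.

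\begin{lemma}\label{lem:null}
Let $(G,\Sigma,W)$ be distributed as $(G_j,\Sigma_j,W_j)$, and let $1\le k\le q$. A randomized algorithm with unlimited memory that makes at most $q$ exact queries $x\mapsto Wx$ outputs a $\zeta$-null sequence of length $k$ with probability at most $(2\zeta)^{k^2/2}$.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness. Let $\Prob_\nu$ be the law under which $\Sigma=H^TH$ for a standard Gaussian $\nu\times n$ matrix $H$. The true law is $\Prob_n$.

Under $\Prob_{n-k}$, the kernel of $\Sigma$ has dimension $k$. Let the rows of $J$ be an orthonormal basis of it. Given $\Sigma$, the matrix $JG$ is standard Gaussian and independent of $W$, hence of the output. Condition on $\Sigma$, the output, and $JGv_1,\dots,JGv_{i-1}$. Then $JGv_i$ has $k$ independent Gaussian coordinates, with standard deviation $\dist(v_i,\spn(v_1,\dots,v_{i-1}))$. Since $|JGv_i|\le|Gv_i|$, the $i$-th inequality holds with conditional probability at most $\zeta^k$. Therefore
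\begin{equation}\label{eq:alt}
\Prob_{n-k}(\text{success})\le\zeta^{k^2}.
\end{equation}

To change measure, condition on $G$. The algorithm then learns only the products $\Sigma Gx$. By Gram--Schmidt and padding, we may assume that it observes $\Sigma u_1,\dots,\Sigma u_q$ for adaptively chosen orthonormal vectors $u_t$. Put $\Sigma^{(0)}=\Sigma$ and
\[
y_t=\Sigma^{(t-1)}u_t,\qquad s_t=u_t^Ty_t,\qquad\Sigma^{(t)}=\Sigma^{(t-1)}-y_ty_t^T/s_t.
\]
Splitting $H$ along $u_1$ and along $Hu_1$ shows that $s_1\sim\chi^2_\nu$ and $y_1=s_1u_1+\sqrt{s_1}\,z_1$, where $z_1$ is an independent standard Gaussian vector in $u_1^\perp$. It also shows that $\Sigma^{(1)}$ is an independent Wishart matrix on $u_1^\perp$ with $\nu-1$ degrees of freedom. By rotation invariance, this step can be repeated for adaptive $u_t$. Moreover, $\Sigma u_t-y_t$ is determined by the earlier answers.

The output is thus a function, the same for every $\nu$, of $G$, independent standard Gaussian vectors, and independent variables $s_t\sim\chi^2_{\nu-t+1}$. For these variables, the density of $\Prob_n$ with respect to $\Prob_{n-k}$ is
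\[
\mathcal L=\prod_{t\le q}\frac{s_t^{k/2}}{\E_{n-k}\,s_t^{k/2}}.
\]
Let $a_t=(n-k-t+1)/2\ge n/4$. Since $(\log\Gamma)''(a)\le2/a$ for $a\ge1$,
\[
\E_{n-k}\,\mathcal L^2=\prod_{t\le q}\frac{\Gamma(a_t+k)\Gamma(a_t)}{\Gamma(a_t+k/2)^2}\le\exp\Big(\frac{2qk^2}n\Big)\le e^{k^2/2}.
\]
The claim follows from \eqref{eq:alt} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Recursion over the layers}

For a time interval $\mathcal I$, let $\rk_j^\theta(\mathcal I)$ be the largest $k$ for which there are times $t_1<\dots<t_k$ in $\mathcal I$ with
\[
\dist\big(x_{t_i},\spn(x_{t_1},\dots,x_{t_{i-1}})\big)>\theta\rho_j(x_{t_i})\quad\text{for all }i.
\]
Set $\tau=T^{-6}$, $\theta=T^{-8}$ and $\zeta=T^{-10}$. Call $\mathcal I$ \emph{$j$-busy} if $\rk_j^{\tau/2}(\mathcal I)>q$.

\begin{lemma}\label{lem:window}
With probability $1-o(1)$, the event $\mathcal G$ holds and:
\begin{enumerate}
\item[(a)] for every $j<\ell$, every interval with $\rk_{j+1}^\theta(\mathcal I)\ge r$ is $j$-busy;
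\item[(b)] if the output $X$ satisfies $|G_\ell X|<\zeta|X|$, then $[1,T]$ is $\ell$-busy.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the sampler's seed, a layer $j$ and a starting time $t$. For each state $m\in\{0,1\}^S$, we define a simulation of the sampler started from $m$ at time $t$. The simulation knows all the other layers and may make $q$ exact queries to $W_j$.

\emph{The simulation.} It marks some queries as new. Given a query $x$, let $e$ be the component of $x$ orthogonal to the earlier new queries. By linearity, $W_j(x-e)$ is known. With $A'=A-\lambda_jW_j$, compute
\[
\hat y=A'x+\lambda_jW_j(x-e),\qquad
\hat a=\big(|x|_{A'}^2+\lambda_j|x-e|_{W_j}^2\big)^{1/2},\qquad
\hat\rho=\min\Big\{\frac{|\hat y|}{\lambda_j},\frac{\hat a}{\sqrt{\lambda_j}}\Big\}.
\]
If $|e|>\tau\hat\rho$, mark $x$ as new, ask for $W_jx$, and answer by \eqref{eq:oracle}. Otherwise answer by \eqref{eq:oracle} with $\hat y$ in place of $Ax$ and $\hat a$ in place of $|x|_A$. Stop when a $(q+1)$-st query would be marked. The same marking and stopping rule can be applied to the real run.

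\emph{Its accuracy.} On $\mathcal G$ we have $\|W_j\|\le1$, so
\[
|\hat y-Ax|\le\lambda_j|e|,\qquad\big|\hat a-|x|_A\big|\le\sqrt{\lambda_j}\,|e|,\qquad|\hat\rho-\rho_j(x)|\le|e|.
\]
A new query therefore has $|e|>\tau\rho_j(x)/2$. In particular, the rule does not stop within an interval that starts at $t$ and is not $j$-busy.

Any other query has $|\hat y-Ax|\le\tau|\hat y|$ and $|\hat a-|x|_A|\le\tau\hat a$. The real and simulated laws of $(Y,U)$ are Gaussian. Their standard deviations agree up to a factor $1+O(\tau)$, and their means differ by $O(\tau T\sqrt d)$ standard deviations. By Pinsker's inequality, their total variation distance is at most $C\tau T\sqrt d$.

Now condition on layers in $\mathcal G$ and on the real state $m$ at time $t$. The real stopped run and the simulation from $m$ are then within $C\tau T^2\sqrt d\le CT^{-7/2}$ in total variation.

\emph{Part (a).} For fixed $m$ and a fixed choice of $r$ times, the simulation is an algorithm covered by Lemma \ref{lem:null}. Sum its bound over all states and all choices of times. The probability that $\mathcal G$ holds and the real stopped run contains a $\zeta$-null subsequence of length $r$ for $G_j$ is at most
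\[
2^S\,T^r(2\zeta)^{r^2/2}+CT^{-7/2}\le\big(2T\sqrt{2\zeta}\big)^{r^2}+CT^{-7/2}\le T^{-3}.
\]
The sum over states accounts for any dependence of the real state on $W_j$. There are at most $T^2$ pairs $(j,t)$, so with probability $1-o(1)$ none of these events occurs.

Suppose that $\rk_{j+1}^\theta(\mathcal I)\ge r$. By Lemma \ref{lem:res}, the queries that witness this satisfy
\[
|G_jx_{t_i}|\le\frac{d^7}{\sqrt R}\,\rho_{j+1}(x_{t_i})
<\frac{d^7}{\theta\sqrt R}\dist\big(x_{t_i},\spn(x_{t_1},\dots,x_{t_{i-1}})\big).
\]
Since $d^7/(\theta\sqrt R)\le\zeta$, they are $\zeta$-null for $G_j$. Hence the rule started at the left end of $\mathcal I$ stops within $\mathcal I$, and $\mathcal I$ is $j$-busy.

\emph{Part (b).} Use the simulation with $j=\ell$ and $t=1$. The initial state is fixed, so no sum over states is needed. Apply Lemma \ref{lem:null} with $k=1$ to the output. The probability that $\mathcal G$ holds and (b) fails is at most $\sqrt{2\zeta}+CT^{-7/2}$.
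\end{proof}

\begin{lemma}\label{lem:split}
On $\mathcal G$, every $j$-busy interval contains at least $d^{\delta/5}$ disjoint subintervals with $\rk_j^\theta\ge r$.
\end{lemma}

\begin{proof}
Scan the interval from the left, and close a piece as soon as its $\rk_j^\theta$ reaches $r$. Suppose that this gives $F$ closed pieces and a remainder. Each of these has rank at most $r$. Greedy selection within a piece gives a subspace of dimension at most $r$ that is within $\theta\rho_j(x)$ of each of its queries $x$. The sum of these subspaces has dimension $k\le(F+1)r$.

The interval is $j$-busy, so we may take the first $q$ queries of a witnessing sequence. Divide each by its resolution, and let $V$ be the $d\times q$ matrix with these columns. The product of the singular values of $V$ equals the product of the successive distances, so it exceeds $(\tau/2)^q$.

By Lemma \ref{lem:res}, every singular value is at most $\sqrt q\,\kappa$. The columns lie within $\theta$ of a $k$-dimensional subspace, so all but $k$ singular values are at most $\sqrt q\,\theta\le\tau/4$. If $k<q$, it follows that
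\[
(\tau/2)^q\le(\sqrt q\,\kappa)^k(\tau/4)^{q-k},\qquad\text{so}\qquad2^q\le(4\sqrt q\,\kappa/\tau)^k\le\kappa^{2k}.
\]
In either case $k\ge q/(2\log_2\kappa)$. By \eqref{eq:range} and \eqref{eq:sizes},
\[
F+1\ge\frac{q}{2r\log_2\kappa}\ge\frac{d^{\delta/4}}C,
\]
which proves the claim for large $d$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/2$, let $d\ge d_0(\delta)$, and let $\kappa$ and $T$ satisfy \eqref{eq:range}. Consider any sampler with at most $d^{2-\delta}$ bits and at most $T$ calls. There are a matrix $\kappa^{-1}I\preceq A\preceq I$ and an oracle for it, satisfying Assumptions \ref{as:curv} and \ref{as:growth} with $\sigma=1/T\le1/d$, such that the output is at total variation distance more than $1/2$ from $\N(0,A^{-1})$.
\end{theorem}

\begin{proof}
Suppose that the distance is at most $1/2$ for every instance in $\mathcal G$, with the oracle \eqref{eq:oracle}. The eigenvalue $\lambda_{\ell+1}$ of $A$ has multiplicity at least $3d/4$. So with probability $1-o(1)$, an exact sample satisfies
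\[
|X|_A^2\le2d\qquad\text{and}\qquad|X|^2\ge1/\lambda_{\ell+1}.
\]
The output therefore satisfies both with probability at least $1/2-o(1)$. For such an output, Lemma \ref{lem:res} gives
\[
|G_\ell X|\le d^7\sqrt{2d/\lambda_\ell}\le d^7\sqrt{2d/R}\,|X|<\zeta|X|.
\]
By Lemma \ref{lem:window}, with positive probability $\mathcal G$ holds, part (a) holds, and $[1,T]$ is $\ell$-busy.

By Lemma \ref{lem:split} and part (a), a $j$-busy interval with $j\ge2$ contains at least $d^{\delta/5}$ disjoint $(j-1)$-busy intervals. By Lemma \ref{lem:split}, a $1$-busy interval has length at least $d^{\delta/5}$. Using \eqref{eq:sizes},
\[
T\ge d^{\delta\ell/5}\ge\exp\Big(\tfrac1{20}\sqrt{\delta\log d\,\log\kappa}\Big).
\]
This contradicts the definition of $T$.
\end{proof}

Theorems \ref{thm:gauss} and \ref{thm:lower} together prove \eqref{eq:main}.

\section{Example: linear regression from a stream}\label{sec:example}

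Following \cite{ssv}, suppose that an algorithm receives independent pairs $(a,y)$ with $y=a^T\beta_*$ and $|\beta_*|\le1$. It sees each pair once.

\begin{corollary}\label{cor:reg}
Suppose that the rows satisfy \eqref{eq:kurt}, with an unknown matrix $\kappa^{-1}I\preceq A\preceq I$. Then $\beta_*$ can be recovered to Euclidean error $\varepsilon$, with probability at least $9/10$, from $(\Phi DK_4)^C$ samples and with $O(d\log^2(d\kappa K_4/\varepsilon))$ bits of memory.
\end{corollary}

\begin{proof}
One sample gives an oracle reply $g(x)=aa^Tx$, with $\sigma^2\le K_4$. Take $B$ with accuracy $1/2$, and put $\tilde a=B^Ta$ and $\tilde A=B^TAB$. Starting from $w=0$, iterate
\[
w\leftarrow w-\eta\,\tilde a(\tilde a^Tw-y),\qquad\eta=\frac1{K_4d},
\]
with a fresh sample at each step. Let $\Delta=w-B^{-1}\beta_*$. Applying \eqref{eq:kurt} and Cauchy--Schwarz to each coordinate of $\tilde a$ gives $\E|\tilde a|^2(\tilde a^T\Delta)^2\le K_4d\,|\Delta|_{\tilde A}^2$. So one step decreases $|\Delta|^2$ in expectation by at least $\eta|\Delta|_{\tilde A}^2\ge\eta|\Delta|^2/2$.

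Initially $|\Delta|^2\le2$, and always $|Bw-\beta_*|\le\sqrt\kappa\,|\Delta|$. Hence $O(K_4d\log(\kappa/\varepsilon))$ steps give error at most $\varepsilon/2$ with probability $0.99$. The recursion contracts in mean square. Therefore rounding $a,y,w$ to $O(\log(d\kappa K_4/\varepsilon))$ bits adds error at most $\varepsilon/2$, and causes no overflow, except with probability $0.01$. Now apply Theorem \ref{thm:precond} with $p=0.01$.
\end{proof}

Gaussian rows have $K_4=3$. For fixed $\varepsilon$ and every fixed $\gamma>0$, the sample size is then $O_\gamma(\kappa^\gamma d^{C/\gamma})$. The memory is subquadratic as long as $\log\kappa\le d^{1/3}$. So no lower bound $\kappa^{c}$ with a fixed $c>0$ can hold for subquadratic memory when $\kappa$ is superpolynomial in $d$ and in this range. The corollary does not settle the conjecture of \cite{ssv} for $\kappa$ bounded by a fixed power of $d$.

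\section{Conclusion}\label{sec:conclusion}

For Gaussian targets with bounded relative noise in the curvature, and in the range \eqref{eq:range}, limited memory sampling costs $\exp(\Theta_\delta(\sqrt{\log d\log\kappa}))$ stochastic gradients. Nearly linear memory attains this order, and raising the memory to $d^{2-\delta}$ bits can change only the constant in the exponent. Two questions remain open. The first is whether the lower bound holds when the algorithm sees the data rows exactly. The second is whether the upper bound extends to all log-concave targets.

\begin{thebibliography}{99}

\bibitem{blanchard}
{\sc M.~Blanchard}, {\em Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems}, in FOCS, 2024.

\bibitem{bhsw}
{\sc M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth}, {\em The gradient complexity of linear regression}, in COLT, 2020.

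\bibitem{cp}
{\sc X.~Chen and B.~Peng}, {\em Memory-query tradeoffs for randomized convex optimization}, in FOCS, 2023.

\bibitem{cdllN}
{\sc S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan}, {\em Query lower bounds for log-concave sampling}, in FOCS, 2023.

\bibitem{dk}
{\sc A.~S. Dalalyan and A.~Karagulyan}, {\em User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient}, Stochastic Processes and their Applications, 129 (2019).

\bibitem{ds}
{\sc K.~R. Davidson and S.~J. Szarek}, {\em Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~1, 2001.

\bibitem{edelman}
{\sc A.~Edelman}, {\em Eigenvalues and condition numbers of random matrices}, SIAM Journal on Matrix Analysis and Applications, 9 (1988).

\bibitem{hmn}
{\sc M.~Hird, F.~Maire, and J.~Negrea}, {\em A non-asymptotic analysis for learning and applying a preconditioner in MCMC}, arXiv:2602.10714, (2026).

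\bibitem{hl}
{\sc J.~Hofgard and M.~Lindsey}, {\em Efficient mass matrix estimation with Gaussian cooling}, arXiv:2610.04806, (2026).

\bibitem{ilps}
{\sc R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell}, {\em Reproducibility in learning}, in STOC, 2022.

\bibitem{bsls}
{\sc J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan}, {\em Big-step-little-step: efficient gradient methods for objectives with multiple scales}, in COLT, 2022.

\bibitem{lny}
{\sc Y.~Liu, H.-A. Nguyen, and J.~Yang}, {\em Numerical linear algebra in linear space}, arXiv preprint, (2025).

\bibitem{mssv}
{\sc A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant}, {\em Efficient convex optimization requires superlinear memory}, in COLT, 2022.

\bibitem{sz}
{\sc M.~Saks and S.~Zhou}, {\em $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$}, Journal of Computer and System Sciences, 58 (1999).

\bibitem{ssv}
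{\sc V.~Sharan, A.~Sidford, and G.~Valiant}, {\em Memory-sample tradeoffs for linear regression with small error}, in STOC, 2019.

\bibitem{hamcmc}
{\sc U.~\c{S}im\c{s}ekli, R.~Badeau, A.~T. Cemgil, and G.~Richard}, {\em Stochastic quasi-Newton Langevin Monte Carlo}, in ICML, 2016.

\bibitem{swyz}
{\sc X.~Sun, D.~P. Woodruff, G.~Yang, and J.~Zhang}, {\em Querying a matrix through matrix-vector products}, in ICALP, 2019.

\bibitem{wdl}
{\sc Y.~Wang, W.~Deng, and G.~Lin}, {\em An adaptive Hessian approximated stochastic gradient MCMC method}, arXiv:2010.01384, (2020).

\bibitem{sgld}
{\sc M.~Welling and Y.~W. Teh}, {\em Bayesian learning via stochastic gradient Langevin dynamics}, in ICML, 2011.

\end{thebibliography}

\end{document}
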